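\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

AMS 49J52

\vspace{0.5cm}

\begin{center}
{\large \bf THE STEKLOV SUBDIFFERENTIALS OF LIPSCHITZ FUNCTIONS:\\
A CORRECTION AND SHORT PROOFS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

The main theorem of Prudnikov's paper \cite{P} asserts that two
subdifferentials of a Lipschitz function on $\R^n$ are equal. One is built
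from Steklov integrals, the other from averages of the gradient along
curves. This theorem cannot be proved as stated: we show that both
inclusions fail for every $n\geq2$. We give a short proof of a corrected
equality, valid for all Lipschitz functions, in which sectors replace
curves. The original equality is proved for $n=1$ and, up to closure, for
Clarke regular functions. The other principal assertion of \cite{P} is that
the Steklov subdifferentials reduce to the gradient and the Hessian when
these exist. We derive it from one boundary estimate, provided that both
averagings in the second order construction are over the same set. An
example shows that this proviso cannot be dropped.

\medskip

\noindent{\bf Key words.} Lipschitz function, Steklov integral, generalized
gradient, generalized Hessian, Michel--Penot subdifferential.

\section{Introduction}

A Lipschitz function has a gradient almost everywhere (a.e.), and there are
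several ways to supply a substitute at the remaining points. Clarke
\cite{C} takes the convex hull of the limits of nearby gradients. Michel and
Penot \cite{MP} use difference quotients and obtain a subset of Clarke's
set, which is a singleton at each point of differentiability. Ermoliev,
Norkin and Wets \cite{ENW} take limits of gradients of averaged functions,
including Steklov averages.

Prudnikov \cite{P0} defined a subdifferential $Df(x_0)$ by averaging the
gradient along curves that start at $x_0$; it is still in use, for example
in \cite{P2}. In \cite{P} he defined sets $\Phi f(x_0)$, $\Psi f(x_0)$ and
$\Psi^2f(x_0)$ by single and double Steklov averaging over convex bodies
that shrink to $x_0$. His principal assertions, numbered as in the arXiv
text which we follow throughout, are these.
\begin{itemize}
\item[(A)] $\Phi f(x_0)=Df(x_0)$ for every Lipschitz $f$ (Theorem 2.2), and
likewise $\Psi f(x_0)=Df(x_0)$ (Theorem 3.1).
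\item[(B)] $\Phi f(x_0)=\{f'(x_0)\}$ and $\Psi^2f(x_0)=\{f''(x_0)\}$
whenever the derivative in question exists (Theorems 2.1 and 3.2).
\end{itemize}
We know of no proofs of them other than Prudnikov's, and of no earlier
correction.

Assertion (A) is false, for two independent reasons. A curve has measure
zero, so the gradient on it may be invisible to averages over bodies. Also,
volume induces the weight $\tau^{n-1}d\tau$ on a ray, whereas $Df(x_0)$ uses
$d\tau$. Theorem \ref{false} gives a counterexample of each kind, and
Theorem \ref{main} shows that the equality for $\Phi f(x_0)$ holds, up to
closure, once both points are repaired. The idea of cutting a body into
sectors is taken from the argument in \cite{P}. That argument goes on to
replace sectors by cylinders and cylinders by curves, and these are the
steps that fail.

For (B), in Theorems \ref{first} and \ref{second}, we move the derivatives
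from the function to the averaging kernel. This is the classical device of
differentiation by integration, due to Cioranescu and Lanczos; see the
survey \cite{DK}, and \cite{ENW} for Steklov averages. What makes it work
here is that the averaging bodies automatically contain balls comparable
with their diameters. The differentiation over moving domains, the induction
on the dimension and the claims about continuity of derivatives of Taylor
remainders in \cite{P} are then not needed.

No result of \cite{P} is used. We rely on standard real analysis, including
Rademacher's theorem and the Gauss--Green formula for Lipschitz functions on
convex bodies \cite{EG}. We also use Blaschke's selection theorem \cite{S}:
a uniformly bounded sequence of nonempty compact convex sets has a
subsequence that converges to a compact convex set in the Hausdorff metric,
and then the measures of the symmetric differences tend to zero.

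\section{The construction of the first order subdifferential}

Throughout, $f:\R^n\to\R$ is $L$-Lipschitz, and we normalize $x_0=0$,
$f(0)=0$. We write $B$ for the closed unit ball, $S$ for the unit sphere,
$\mu$ for Lebesgue measure, $\sigma$ for surface measure (counting measure
if $n=1$) and $\nu$ for the outer unit normal. A {\em body} is a compact
convex set with nonempty interior.

For a locally Lipschitz function $w$ and a bounded set $A$ of positive
measure put
$$
m_A(w)=\frac1{\mu(A)}\int_A\nabla w\,d\mu .
$$
For a body $K$ the Gauss--Green formula reads
\begin{equation}\label{GG}
m_K(w)=\frac1{\mu(K)}\int_{\p K}w\,\nu\,d\sigma .
\end{equation}
The $L^1$ distance between the densities $1_A/\mu(A)$ and $1_{A'}/\mu(A')$
is at most $\bigl(\mu(A\triangle A')+|\mu(A)-\mu(A')|\bigr)/\mu(A)$. Hence,
for every $t>0$,
\begin{equation}\label{stab}
\|m_{tA}(f)-m_{tA'}(f)\|\leq 2L\,\frac{\mu(A\triangle A')}{\mu(A)} .
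\end{equation}

We recall the definitions of \cite{P}. The class $\Xi$ consists of the
Hausdorff continuous set-valued mappings $D(\cdot)$ with compact convex
values that have the following properties for $x\neq0$ near $0$:
\begin{enumerate}
\item $0\in\inter(x+D(x))$;
\item $\diam D(x)\leq k\|x\|$, with $k$ depending only on $D(\cdot)$;
\item $D(\cdot)$ is constant on each shell $\eps_{2i+1}<\|x\|<\eps_{2i}$,
for some sequence $\eps_i\downarrow0$;
\item the boundary of $D(x)$ depends on $x$ in a $C^1$ way.
\end{enumerate}
The shells in condition 3 are the {\em regions of constancy}. All mappings
constructed below are dilates of one body with $C^1$ boundary by a factor
that is smooth for $x\ne0$, so they satisfy condition 4.

For $D(\cdot)\in\Xi$ let
$$
\varphi(x)=\frac1{\mu(D(x))}\int_{D(x)}f(x+y)\,dy .
$$
In the regions of constancy, differentiation under the integral gives
\begin{equation}\label{grad}
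\varphi'(x)=m_{x+D(x)}(f).
\end{equation}
The set $\Phi f(0)$ is the convex hull of all limits $\lim\varphi'(x_i)$,
where $D(\cdot)\in\Xi$ and $x_i\to0$ within the regions of constancy of
$D(\cdot)$.

\begin{lem}\label{fat}
Let $x$ lie in a region of constancy, and put $K=D(x)$, $\rho=\|x\|$. Then
$$
\rho B\subset K\subset k\rho B,\qquad
\frac{\sigma(\p K)}{\mu(K)}\leq\frac n\rho .
$$
\end{lem}
{\bf Proof.} If $\|z\|=\rho$, then $D(z)=K$, so $-z\in K$ by condition 1.
Convexity gives $\rho B\subset K$, and then condition 2 gives
$K\subset k\rho B$. Every supporting hyperplane of $K$ is at distance at
least $\rho$ from $0$, so
$n\mu(K)=\int_{\p K}(y,\nu)\,d\sigma\geq\rho\,\sigma(\p K)$. $\Box$

\medskip

We also need a supply of mappings in $\Xi$. Given
$1/2>t_1>t_2>\dots\to0$, choose disjoint open intervals
$I_i\subset(0,1/2)$ with $t_i\in I_i$ and with length at most
$(\inf I_i)^3$. Choose smooth functions $\chi_i:\R\to[0,1]$, supported in
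$I_i$ and equal to $1$ near $t_i$, and put
\begin{equation}\label{lambda}
\lambda(s)=s+\sum_i\chi_i(s)(t_i-s),\qquad s\geq0 .
\end{equation}
This function is smooth for $s>0$, equals $t_i$ near $t_i$, equals $s$
outside the intervals $I_i$, and satisfies
$|\lambda(s)-s|\leq\min(s^3,s/4)$.

\begin{lem}\label{real}
Let $\{t_i\}$ be as above, and let $K$ be a body with $C^1$ boundary and
$0\in\inter K$. There are $D(\cdot)\in\Xi$ and points $x_i\to0$ in its
regions of constancy such that $x_i+D(x_i)=t_iK$.
\end{lem}
{\bf Proof.} Choose $a\neq0$ with $3\|a\|B\subset\inter K$, and put
$$
D(x)=\lambda\bigl(\|x\|/\|a\|\bigr)(K-a),\qquad x_i=t_ia .
$$
Condition 1 says that $a-x/\lambda(\|x\|/\|a\|)\in\inter K$. It holds
because this vector has norm less than $3\|a\|$. The other requirements are
immediate from the properties of $\lambda$. $\Box$

\medskip

In particular $\Xi$ is nonempty. We can now prove the first half of (B).

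\begin{thm}\label{first}
If $f'(0)$ exists, then $\Phi f(0)=\{f'(0)\}$.
\end{thm}
{\bf Proof.} Put $w(z)=f(z)-(f'(0),z)=o(\|z\|)$. Let $x\to0$ within the
regions of constancy, and put $\rho=\|x\|$. By (\ref{grad}), (\ref{GG}) and
Lemma \ref{fat},
$$
\|\varphi'(x)-f'(0)\|=\|m_{x+D(x)}(w)\|
\leq\frac n\rho\max_{(k+1)\rho B}|w|\longrightarrow0 .\qquad\Box
$$

We turn to (A). The family $\eta$ of \cite{P} consists of $C^1$ curves
$r(\tau)=\tau g+o(\tau)$, $\tau\in[0,\al_0]$, $g\in S$, such that
$\nabla f(r(\tau))$ exists for a.e.\ $\tau$. The remainders and their
derivatives are subject to bounds that are uniform over the family. The
choice of these bounds will not matter, since in any case $\eta$ contains
every ray $r(\tau)=\tau g$ along which $\nabla f$ exists a.e. By the
theorems of Rademacher and Fubini, almost every $g\in S$ gives such a ray.
The set $Df(0)$ is the convex hull of all limits
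\begin{equation}\label{curve}
\lim_{i\to\infty}\frac1{\al_i}\int_0^{\al_i}\nabla f(r(\tau))\,d\tau,
\qquad r\in\eta,\quad\al_i\downarrow0 .
\end{equation}
We replace it by the following set.

\begin{defi}
A sector is a set $P=C\cap\al B$, where $\al>0$ and $C$ is a closed convex
cone with vertex $0$ and nonempty interior. The set $D^*f(0)$ is the closed
convex hull of all limits $\lim m_{t_iP}(f)$, where $P$ is a sector and
$t_i\downarrow0$.
\end{defi}
In polar coordinates,
\begin{equation}\label{polar}
m_{C\cap\al B}(f)=\frac1{\sigma(C\cap S)}\int_{C\cap S}
\left(\frac n{\al^n}\int_0^\al\nabla f(\tau g)\,\tau^{n-1}d\tau\right)
d\sigma(g).
\end{equation}
Thus $D^*f(0)$ is still built from averages of the gradient along rays. In
comparison with (\ref{curve}), each ray carries the weight $\tau^{n-1}$, and
we average over a pencil of rays before passing to the limit.

\begin{thm}\label{main}
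For every Lipschitz function $f$,
$$
\cl\Phi f(0)=D^*f(0).
$$
\end{thm}
{\bf Proof.} Both sets are closed and convex, so it suffices to show that
each contains the limits that generate the other.

Let $v=\lim m_{t_iP}(f)$ for a sector $P$; we may assume
$1/2>t_1>t_2>\cdots$. For $\delta>0$ the body $K=P+\delta B$ has $C^1$
boundary and contains $0$ in its interior. By Lemma \ref{real} and
(\ref{grad}), any cluster point of the bounded sequence $m_{t_iK}(f)$ lies
in $\Phi f(0)$. By (\ref{stab}) it is within
$2L\mu(K\setminus P)/\mu(P)$ of $v$. Letting $\delta\to0$ gives
$v\in\cl\Phi f(0)$.

Conversely, let $v=\lim\varphi'(x_i)$ as in the definition of $\Phi f(0)$,
and put $t_i=\|x_i\|$. By condition 1 and Lemma \ref{fat}, each body
$(x_i+D(x_i))/t_i$ contains $0$, contains a ball of radius $1$, and lies in
$(k+1)B$. After passing to a subsequence these bodies converge to a body
$K\ni0$. By (\ref{grad}) and (\ref{stab}), $v=\lim m_{t_iK}(f)$.

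Cut each facet of $[-1,1]^n$ into $N^{n-1}$ equal cubes. In the cone over
each small cube take the largest sector contained in $K$, if there is one.
Call these sectors $P_j$, and their union $U_N$. Every nonzero
$z\in\inter K$ lies in $U_N$ for all large $N$. Indeed, in a cone containing
$z$ all points of norm $\|z\|$ are then so close to $z$ that they lie in
$K$, and so do the segments joining them to $0$. Hence
$\mu(K\setminus U_N)\to0$.

Fix a large $N$. The sectors overlap in null sets, so
$$
m_{t_iU_N}(f)=\sum_j\frac{\mu(P_j)}{\mu(U_N)}\,m_{t_iP_j}(f).
$$
Along a subsequence all the finitely many terms converge, and the limit of
the sum lies in $D^*f(0)$. By (\ref{stab}) this limit is within
$2L\mu(K\setminus U_N)/\mu(K)$ of $v$. Letting $N\to\infty$ gives
$v\in D^*f(0)$. $\Box$

\medskip

The next theorem shows that $D^*f(0)$ cannot be replaced by $Df(0)$ or by
its closure.

\begin{thm}\label{false}
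Let $n\geq2$, and let $e_1,e_2$ be the first two coordinate vectors. The
functions
$$
f_1(x)=\|x\|^2\sin\frac{(x,e_2)}{\|x\|^2},\qquad
f_2(x)=\|x\|\sin\ln\|x\|,\qquad f_1(0)=f_2(0)=0,
$$
are Lipschitz on $\R^n$, and
$$
Df_1(0)\not\subset\cl\Phi f_1(0),\qquad
\Phi f_2(0)\not\subset\cl Df_2(0).
$$
\end{thm}
{\bf Proof.} For $x\neq0$ put $\theta=(x,e_2)/\|x\|^2$. Then
$$
\nabla f_1(x)=2x\sin\theta+(e_2-2\theta x)\cos\theta .
$$
Since $|\theta|\,\|x\|\leq1$ and $\|e_2-2\theta x\|=1$, the function $f_1$
is $3$-Lipschitz. From $|f_1(x)|\leq\|x\|^2$ we get $f_1'(0)=0$, so
$\Phi f_1(0)=\{0\}$ by Theorem \ref{first}. But
$\nabla f_1(\tau e_1)=e_2$ for all $\tau>0$, so $e_2\in Df_1(0)$.

Next,
$$
\nabla f_2(x)=\bigl(\sin\ln\|x\|+\cos\ln\|x\|\bigr)\frac x{\|x\|},
$$
so $f_2$ is $\sqrt2$-Lipschitz. If $r(\tau)=\tau g+o(\tau)$, then
$r(\tau)/\|r(\tau)\|\to g$ and $\ln\|r(\tau)\|-\ln\tau\to0$. Hence
$\nabla f_2(r(\tau))-\nabla f_2(\tau g)\to0$, and
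$$
\frac1\al\int_0^\al\nabla f_2(r(\tau))\,d\tau=g\sin\ln\al+o(1).
$$
Therefore $\cl Df_2(0)\subset B$. On the other hand, let $\bar g$ be the
mean of $g$ over $C\cap S$. Formula (\ref{polar}) gives
$$
m_{C\cap\al B}(f_2)=\frac n{n^2+1}
\bigl((n+1)\sin\ln\al+(n-1)\cos\ln\al\bigr)\,\bar g .
$$
Taking $\al=\exp(\pi/2-2\pi j)$, $j=1,2,\dots$, we obtain
$$
\frac{n^2+n}{n^2+1}\,\bar g\in D^*f_2(0)=\cl\Phi f_2(0).
$$
For a narrow cone $C$ the norm of $\bar g$ is close to $1$, and this vector
lies outside $B$. So $\Phi f_2(0)\not\subset B$. $\Box$

\begin{rem}
The function $f_1$ is differentiable everywhere, and
$Df_1(0)\neq\{f_1'(0)\}$. Thus Theorems 2.1 and 2.2 of \cite{P} contradict
each other, however conditions 1--4 are interpreted.
\end{rem}

\begin{rem}
The closure in Theorem \ref{main} is needed, contrary to Lemma 2.2 of
\cite{P}. Let $f(x)=\|x\|$ and $n\geq2$. Then $Df(0)=D^*f(0)=B$. By the
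proof of Theorem \ref{main}, each limit $\lim\varphi'(x_i)$ is the mean of
$z/\|z\|$ over some body, and so has norm less than $1$. Hence $\Phi f(0)$
is the open unit ball.
\end{rem}

\section{The second order subdifferential}

For a body $K$ and a continuous function $w$ put
$$
Tw(x)=\frac1{\mu(K)}\int_Kw(x+y)\,dy,\qquad
R_pw(x)=\frac1{\mu(K)}\int_{\p K}w(x+y)\,\nu_p(y)\,d\sigma(y),
$$
where $p=1,\dots,n$. Let $D(\cdot)\in\Xi$. On a region of constancy where
$D(\cdot)\equiv K$, define
\begin{equation}\label{psi}
\psi(x)=T^2f(x)=\frac1{\mu(K)^2}\int_K\int_Kf(x+y+z)\,dy\,dz .
\end{equation}
The sets $\Psi f(0)$ and $\Psi^2f(0)$ are the convex hulls of all finite
limits $\lim\psi'(x_i)$ and $\lim\psi''(x_i)$ respectively, where
$D(\cdot)\in\Xi$ and $x_i\to0$ within the regions of constancy.

Formula (\ref{psi}) needs a comment. In \cite{P} the function $\psi$ is
written as $T\varphi$. Taken literally, this makes the inner set of
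integration $D(x+z)$, which varies with $z$. The arguments there, however,
treat that set as $K$: they describe $\psi'(x)$ as a mean of gradients over
$x+2D(x)$, and they use that the double average of a quadratic polynomial
differs from it by an affine function. Example \ref{nested} shows that (B)
is false under the literal reading, so we adopt (\ref{psi}).

We have $\p_pTw=R_pw$. For smooth $w$ this is (\ref{GG}), and it extends to
continuous $w$ by locally uniform approximation. By Fubini's theorem $T$
commutes with $R_p$. Hence $T^2w$ is of class $C^2$, with
$$
\p_pT^2w=TR_pw,\qquad \p_q\p_pT^2w=R_qR_pw .
$$
For $x$ in the region of constancy and $\rho=\|x\|$, Lemma \ref{fat} now
gives
\begin{equation}\label{est}
|\p_pT^2w(x)|\leq\frac n\rho\max_{(2k+1)\rho B}|w|,\qquad
|\p_q\p_pT^2w(x)|\leq\frac{n^2}{\rho^2}\max_{(2k+1)\rho B}|w| .
\end{equation}

As in \cite{P}, twice differentiability at $0$ means only that
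$$
f(z)=(f'(0),z)+\tfrac12(f''(0)z,z)+o(\|z\|^2)
$$
with a symmetric matrix $f''(0)$.

\begin{thm}\label{second}
If $f$ is differentiable at $0$, then $\Psi f(0)=\{f'(0)\}$. If $f$ is
twice differentiable at $0$, then $\Psi^2f(0)=\{f''(0)\}$.
\end{thm}
{\bf Proof.} Let $d=1$ or $d=2$ be the order of differentiability. Write
$f=Q+w$, where $Q$ is the Taylor polynomial of order $d$ and
$w(z)=o(\|z\|^d)$. The derivatives of $Q$ of order $d$ are constant, so
averaging does not change them. Hence
$\psi^{(d)}(x)-f^{(d)}(0)=(T^2w)^{(d)}(x)$. By (\ref{est}), each entry of
the right side is bounded in absolute value by $(n/\rho)^d\,o(\rho^d)$,
which tends to zero. $\Box$

\begin{cor}
For $n\geq2$ the equality $\Psi f(0)=Df(0)$ fails for the function $f_1$ of
Theorem \ref{false}, under either reading of $\psi$.
\end{cor}
{\bf Proof.} We know that $e_2\in Df_1(0)$, while $\Psi f_1(0)=\{0\}$ by
Theorem \ref{second}. Under the literal reading, $\varphi$ is continuous
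near $0$ (with $\varphi(0)=0$) and $\varphi(z)=O(\|z\|^2)$. Lemma \ref{fat}
then gives $\p_p\psi(x)=R_p\varphi(x)=O(\|x\|)$, with the same conclusion.
$\Box$

\begin{ex}\label{nested}
Let $n=1$ and $f(x)=x^2$ near $0$. Take $t_i=10^{-i}$ in (\ref{lambda}), and
let $D(x)=\lambda(|x|)\,[-4,4]$. Then $D(\cdot)\in\Xi$ and
$\varphi(x)=x^2+\frac{16}3\lambda(|x|)^2$. Near the points $5t_i$ and
$-3t_i$ we have $\lambda(|x|)=|x|$, so $\varphi(x)=\frac{19}3x^2$ there.
The literal reading $\psi=T\varphi$ gives, for all large $i$,
$$
\psi''(t_i)=\frac{\varphi'(5t_i)-\varphi'(-3t_i)}{8t_i}=\frac{38}3,
$$
whereas $f''(0)=2$.
\end{ex}

\section{Application to the comparison of the subdifferentials}

This section is not needed for the results above. It identifies
$\cl\Phi f(0)$ with a classical object and gives two cases in which the
original equality survives.

The Clarke and Michel--Penot derivatives of a Lipschitz function $w$ at $0$
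are
$$
w^\circ(h)=\limsup_{z\to0,\ t\downarrow0}\frac{w(z+th)-w(z)}t,\qquad
w^\diamond(h)=\sup_{z\in\R^n}\limsup_{t\downarrow0}\frac{w(tz+th)-w(tz)}t .
$$
They are the support functions of compact convex sets, the subdifferentials
$\p_{CL}w(0)$ and $\p_{MP}w(0)$ \cite{C}, \cite{MP}. The function $w$ is
{\em Clarke regular} at $0$ if the directional derivative $w'(0;h)$ exists
and equals $w^\circ(h)$ for every $h$. Finite convex functions and maxima of
finitely many $C^1$ functions are regular \cite{C}.

For an $L$-Lipschitz function $u$ with $u(0)=0$, define the $L$-Lipschitz
function
$$
G_u(z)=n\int_0^1u(sz)\,s^{n-2}ds .
$$

\begin{thm}\label{mp}
For every Lipschitz function $f$,
$$
\cl\Phi f(0)=\p_{MP}G_f(0).
$$
If $f$ has all directional derivatives at $0$, this set equals
$\p_{MP}f(0)$.
\end{thm}
{\bf Proof.} Put $f^t(z)=f(tz)/t$. By the Arzel\`a--Ascoli theorem, every
sequence $t_i\downarrow0$ has a subsequence along which $f^{t_i}$ converges
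locally uniformly. Let $\mathcal U$ be the set of all such limits. If
$f^{t_i}\to u$, then
$$
m_{t_iP}(f)=m_P(f^{t_i})\to m_P(u),\qquad
G_f(t_iz)/t_i=G_{f^{t_i}}(z)\to G_u(z),
$$
by (\ref{GG}) and by dominated convergence respectively. So the support
function of $D^*f(0)$ at $h$ is $\sup_{u\in\mathcal U}\sup_P(m_P(u),h)$,
and
$$
G_f^\diamond(h)=\sup_{s>0}\frac{G_f^\diamond(sh)}s
=\sup_{u\in\mathcal U}\ \sup_{z,\ s>0}\frac{G_u(z+sh)-G_u(z)}s
=\sup_{u\in\mathcal U}\ \operatorname*{ess\,sup}_z\,(\nabla G_u(z),h).
$$
In view of Theorem \ref{main}, it remains to show for fixed $u$ and
$c\in\R$ that $(\nabla G_u,h)\leq c$ a.e.\ if and only if
$(m_P(u),h)\leq c$ for all sectors $P$.

For a.e.\ $g\in S$ the function $u$ is differentiable a.e.\ on the ray
through $g$. For such $g$ and all $\al>0$, differentiation under the
integral gives
$$
\nabla G_u(\al g)=\frac n{\al^n}\int_0^\al\nabla u(\tau g)\,\tau^{n-1}d\tau .
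$$
By (\ref{polar}), $m_{C\cap\al B}(u)$ is the mean of $\nabla G_u(\al g)$
over $g\in C\cap S$. If $(\nabla G_u,h)\leq c$ a.e., then
$(m_{C\cap\al B}(u),h)\leq c$ for a.e.\ $\al$, and for all $\al$ by
continuity. Conversely, suppose the bound holds for all sectors. The
Lebesgue differentiation theorem on $S$, applied to spherical caps, gives
$(\nabla G_u(\al g),h)\leq c$ for each $\al$ and a.e.\ $g$. This proves the
first assertion.

If $f$ has all directional derivatives at $0$, then $\mathcal U$ consists of
the single positively homogeneous function $u=f'(0;\cdot)$, and $G_u=u$.
Hence $G_f^\diamond(h)=\sup_z(u(z+h)-u(z))=f^\diamond(h)$. $\Box$

\begin{cor}
If $f$ is Clarke regular at $0$, then
$$
\cl\Phi f(0)=\cl Df(0)=\p_{CL}f(0).
$$
\end{cor}
{\bf Proof.} Regularity turns the inequalities
$f'(0;h)\leq f^\diamond(h)\leq f^\circ(h)$ into equalities. So
$\cl\Phi f(0)=\p_{CL}f(0)$ by Theorem \ref{mp}.

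As $z\to0$ through points of differentiability,
$\limsup(\nabla f(z),h)\leq f^\circ(h)$. Hence $Df(0)\subset\p_{CL}f(0)$.
For a.e.\ $g\in S$ the ray through $g$ belongs to $\eta$, and a limit $v$ of
the form (\ref{curve}) along it satisfies
$(v,g)=\lim f(\al_ig)/\al_i=f^\circ(g)$. The support functions of $Df(0)$
and $\p_{CL}f(0)$ thus agree on a dense subset of $S$. They are continuous,
so they agree everywhere. $\Box$

\begin{thm}
If $n=1$, then $\Phi f(0)=Df(0)$ for every Lipschitz function $f$. Both sets
equal the interval
$$
J=\Bigl[\,\liminf_{z\to0}\frac{f(z)}z,\ \limsup_{z\to0}\frac{f(z)}z\,\Bigr].
$$
\end{thm}
{\bf Proof.} For $r\in\eta$ we have $r'(\tau)\to g=\pm1$ as $\tau\to0$, so
$$
g\int_0^\al f'(r(\tau))\,d\tau
=\int_0^\al f'(r(\tau))r'(\tau)\,d\tau+o(\al)
=f(r(\al))+o(\al)=f(\al g)+o(\al).
$$
Both rays belong to $\eta$. The limits (\ref{curve}) are therefore exactly
the cluster values of $f(z)/z$ at $0$, and $Df(0)=J$.

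In a region of constancy $x+D(x)=[a,b]$ with $a<0<b$, and
$\varphi'(x)=(f(b)-f(a))/(b-a)$ is a convex combination of $f(a)/a$ and
$f(b)/b$. Hence $\Phi f(0)\subset J$.

Finally, let $v$ be an endpoint of $J$. Choose $z_i$ with
$1>|z_1|>|z_2|>\dots\to0$ and $f(z_i)/z_i\to v$. Put $x_i=z_i/2$, take
$t_i=|x_i|$ in (\ref{lambda}), and let
$$
D(x)=\bigl(\lambda(|x|)+\lambda(|x|)^2\bigr)[-1,1].
$$
Since $\lambda(s)+\lambda(s)^2\geq s-s^3+\frac9{16}s^2>s$ for $0<s\leq1/2$,
we have $D(\cdot)\in\Xi$. The set $x_i+D(x_i)$ is the segment between $0$
and $z_i$, lengthened by $t_i^2$ at each end. By (\ref{grad}) and
(\ref{stab}), $|\varphi'(x_i)-f(z_i)/z_i|\leq2Lt_i$. So $v\in\Phi f(0)$, and
$J\subset\Phi f(0)$ by convexity. $\Box$

\vspace{0.5cm}

\noindent{\bf Summary}

\medskip

For $n\geq2$ neither of the sets $\Phi f(x_0)$ and $Df(x_0)$ need contain
the other. They are equal for $n=1$, and they have the same closure for
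Clarke regular functions. For every Lipschitz function, the closure of
$\Phi f(x_0)$ is generated by the limits of averages of the gradient over
sectors, and it is the Michel--Penot subdifferential of an explicit radial
average of $f$. When both Steklov averagings use the same body, one boundary
estimate shows that the subdifferentials of the first and second orders
reduce to the ordinary derivatives wherever these exist.

\end{document}
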